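# Learning Coefficients in Semiregular Models without the Linear Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a statistical model with $d$ parameters whose Fisher information matrix has rank $r$, and whose log-likelihood ratio function vanishes to order $m$ in the degenerate directions. Kurumadani (2025) showed that the learning coefficient is $(d-r+rm)/(2m)$ under a linear independence assumption. That assumption says that a certain form of degree $m$ has no nontrivial real zero.

In this paper, we allow the form to be arbitrary. We give sharp upper and lower bounds for the learning coefficient in terms of one integrability exponent $c$ of the form. Under a generic condition on the next Taylor term, we obtain the exact value and its multiplicity.

We also prove that Kurumadani's formula holds if and only if $c\ge(d-r)/m$, provided that $d-r\le3$, or that $d-r=4$ and $m\in\{2,4,5\}$. This list is complete: in every other case, no condition on the form can characterize the formula. As an application, we treat neural networks with fixed output weights that the earlier theorem excludes.

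**Keywords:** singular learning theory, real log canonical threshold, semiregular model, resolution of singularities

## 1 Introduction

Mixture models and layered neural networks have parameters at which the Fisher information matrix degenerates. For these models, the learning coefficient $\lambda$ and its multiplicity $\mathfrak m$ govern the Bayesian free energy (Watanabe, 2009), and they are the inputs of the singular Bayesian information criterion (Drton and Plummer, 2017).

Exact values have mostly been found one model at a time, for example for reduced-rank regression (Aoyagi and Watanabe, 2005) and item response models (Suzuki et al., 2026). General methods use Newton polyhedra under a nondegeneracy condition (Varchenko, 1976; Lin, 2017), or are specific to two parameters (Sergeant-Perthuis et al., 2026).

Kurumadani (2025) obtained a formula directly from the derivatives of the log-likelihood ratio function:

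$$\lambda=\frac{d-r+rm}{2m},\tag{1.1}$$

with $\mathfrak m=1$. The essential hypothesis, Assumption 1(2) of that paper, requires the $m$-th order term to be linearly independent of the scores in every degenerate direction. Kurumadani (2024b) extended the formula to smooth sets of realization parameters under the same independence hypothesis. Without it, the blow-ups in Kurumadani (2024a) give (1.1) only as an upper bound. For a class of models that includes three-layer networks, Kurumadani (2026) gave further upper bounds, which are equalities when a rank condition holds in every direction.

The purpose of this paper is to remove Assumption 1(2) and to find out how far the $m$-th order term determines $\lambda$. Put $n=d-r$, and let $c\in(0,\infty]$ be the exponent of Definition 3.1. We prove, with no nondegeneracy condition, that

$$\min\Big\{\frac nm,\ \kappa_nc\Big\}\ \le\ 2\lambda-r\ \le\ \min\Big\{\frac nm,\ \frac{n+c}{m+1}\Big\},\qquad
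\kappa_n:=\begin{cases}1&(n\le3),\\ 2/(n-1)&(n\ge4).\end{cases}$$

Assumption 1(2) is the case $c=\infty$. We show that the upper bound is generically attained, and we determine all pairs $(n,m)$ for which (1.1) is equivalent to $c\ge n/m$.

The lower bound is the harder part. Over $\mathbb C$, higher-order terms cannot lower the threshold of a leading form, by semicontinuity (Demailly and Kollár, 2001). Over $\mathbb R$, semicontinuity holds in two variables (Karpushkin, 1986; Phong et al., 1999) and fails in three (Varchenko, 1976). The two-variable theory offers another route to our lower bound for $n\le3$, and our criterion for $n=2$ is implicit in Varchenko's theory of adapted coordinates. For $n\ge4$, we compare real and complex thresholds (Theorem 5.1). The real threshold is known to be at least the complex one, and it can be larger (Saito, 2007; see also Jaudon, 2026). The reverse estimates in three or more variables are, to our knowledge, new.

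Section 2 collects the results on thresholds that we use. Section 3 states the Main Theorem, Section 4 gives examples, and Section 5 contains the proof. Section 6 concludes.

### Definitions and Assumptions

Let $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a statistical model, and let $\Theta_*$ be the set of parameters that realize the true distribution $q$. We fix $\theta_*=0\in\Theta_*$ in the interior of $\Theta$. The prior density is positive and continuous near $0$. Put

$$f(x|\theta):=\log\frac{q(x)}{p(x|\theta)},\qquad K(\theta):=\mathbb E_X[f(X|\theta)].$$

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The norm of $L^2(q)$ is $\|\cdot\|$.

We assume that, near $0$, the map $\theta\mapsto f(\cdot|\theta)$ is $L^2(q)$-valued analytic and $K\asymp\|f\|^2$. These are the usual conditions of the theory (Watanabe, 2009, Chapter 6, in particular Theorem 6.3). The scores $\partial f/\partial\theta_i|_{\theta=0}$ span a space $\mathcal S$ whose dimension is the rank $r$ of the Fisher information matrix. We allow $r=0$ and assume $n:=d-r\ge1$.

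The pair $(\lambda,\mathfrak m)$ always denotes the local learning coefficient and multiplicity at $0$. It is characterized by

$$\operatorname{Vol}\{\theta\text{ near }0:K(\theta)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}\big(\log(1/\varepsilon)\big)^{\mathfrak m-1}\qquad(\varepsilon\to0)$$

(Watanabe, 2009, Section 7.1). If $\Theta_*=\{0\}$, this is also the global pair. We do not require $\Theta_*=\{0\}$.

## 2 Real log canonical thresholds

**Definition 2.1.** For a real analytic map $G$ from a neighborhood of $0\in\mathbb R^p$ to $\mathbb R^k$, put

$$c_{\mathbb R}(G):=\sup\{s:|G|^{-s}\text{ is integrable near }0\in\mathbb R^p\},$$

$$c_{\mathbb C}(G):=\sup\{s:|G|^{-2s}\text{ is integrable near }0\in\mathbb C^p\}.$$

Both are $\infty$ if $G(0)\ne0$, and both are $0$ if $G\equiv0$.

If $G$ vanishes to order $e$ at $0$, then $|G|\lesssim|x|^e$, so

$$c_{\mathbb R}(G)\le p/e.\tag{2.1}$$

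**Theorem 2.1** (Hironaka, 1964). *Given finitely many nonzero analytic maps near $0$, over $\mathbb R$ or $\mathbb C$, there is a composition $\pi$ of blow-ups with smooth centers that has the following property. Around each point of $\pi^{-1}(0)$ there are coordinates $v$ in which each given map is a monomial times a nowhere vanishing analytic vector, and the Jacobian of $\pi$ is a monomial times a unit.*

We use two standard consequences.

**(R1)** If a function is $\asymp|v^k|$ and a density is $\asymp|v^h|$ on a small cube around $0$, then the $\varepsilon$-sublevel set of the function has measure $\asymp\varepsilon^\ell(\log(1/\varepsilon))^{j-1}$. Here $\ell=\min_i(h_i+1)/k_i$, and $j$ is the number of minimizing indices. In particular, finite positive thresholds are rational, and the integral diverges at the threshold. The last two statements also hold over $\mathbb C$.

**(R2)** For real analytic maps $G_1,G_2$, local integrability of $|G_1|^{-2s_1}|G_2|^{-2s_2}$ on $\mathbb C^p$ implies local integrability of $|G_1|^{-s_1}|G_2|^{-s_2}$ on $\mathbb R^p$. Indeed, complexify a real resolution. At a real point, the two conditions are the same inequalities between exponents. In particular, $c_{\mathbb C}\le c_{\mathbb R}$.

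**Theorem 2.2** (Demailly and Kollár, 2001, Proposition 2.2 and Main Theorem 0.2).

1. *Restricting $G$ to a linear subspace does not increase $c_{\mathbb C}(G)$.*
2. *Let $G(t,x)$ be holomorphic near $0\in\mathbb C\times\mathbb C^p$, and let $0<s<c_{\mathbb C}(G(0,\cdot))$. Then there is a neighborhood $U$ of $0\in\mathbb C^p$ such that $\int_U|G(t,x)|^{-2s}dx$ is bounded for small $t$.*

**Theorem 2.3** (Kollár–Shokurov connectedness; Kollár et al., 1992, Theorem 17.4). *Let $F$ be a nonzero holomorphic function near $0\in\mathbb C^p$, let $s>0$ be rational, and let $\phi$ be a resolution of $F$ as in Theorem 2.1. Let $N$ be the union of the prime divisors $E$ with*

$$1+\operatorname{ord}_E\operatorname{Jac}\phi\le s\operatorname{ord}_E(F\circ\phi).$$

*Then $N\cap\phi^{-1}(0)$ is connected.*

The set $N$ is exactly the locus where $|F\circ\phi|^{-2s}|\operatorname{Jac}\phi|^2$ is not locally integrable.

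## 3 Main Theorem

Order the parameters as $\theta=(u,y)\in\mathbb R^r\times\mathbb R^n$, so that the scores of $u$ form a basis of $\mathcal S$. Let $\Pi$ be the orthogonal projection of $L^2(q)$ onto $\mathcal S$. By the implicit function theorem, the equation $\Pi f(\cdot|u,y)=0$ has an analytic solution $u=\psi(y)$ with $\psi(0)=0$. Put

$$\tilde f(y):=f(\cdot|\psi(y),y)\in\mathcal S^\perp .$$

As $\theta\to0$, we have $f=\tilde f(y)+\partial_uf|_{\theta=0}\,(u-\psi(y))+o(|u-\psi(y)|)$. The first two terms are orthogonal, so

$$K(\theta)\asymp|u-\psi(y)|^2+\|\tilde f(y)\|^2.\tag{3.1}$$

If $\tilde f\equiv0$, then $(\lambda,\mathfrak m)=(r/2,1)$. We exclude this case from now on.

**Definition 3.1.** The *leading form* $P$ is the lowest nonzero homogeneous term of $\tilde f$, and $m$ is its degree. The coefficients of $P$ span a finite-dimensional space $\mathcal V$, which we identify isometrically with $\mathbb R^k$. For $\omega$ in the real unit sphere $S^{n-1}$, put $P_\omega(x):=P(\omega+x)$ for $x\in\omega^\perp$. Define

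$$c:=\inf_{\omega}c_{\mathbb R}(P_\omega)=\sup\Big\{s:\int_{S^{n-1}}|P|^{-s}<\infty\Big\},\qquad c^*:=\inf_\omega c_{\mathbb C}(P_\omega).$$

When $c<\infty$, let $\mu$ be the integer for which $\{\omega:|P(\omega)|\le\varepsilon\}$ has measure $\asymp\varepsilon^c(\log(1/\varepsilon))^{\mu-1}$.

The first derivatives of $\tilde f$ at $0$ lie in both $\mathcal S$ and $\mathcal S^\perp$, so $m\ge2$. Only real zeros of $P$ enter the definition of $c^*$.

**Main Theorem.** *Let $\mathcal E:=\{(n,m):n\le3\}\cup\{(4,2),(4,4),(4,5)\}$.*

1. *We always have $\kappa_nc\le c^*\le c$ and*
$$\frac r2+\frac12\min\Big\{\frac nm,\ c^*\Big\}\ \le\ \lambda\ \le\ \frac r2+\frac12\min\Big\{\frac nm,\ \frac{n+c}{m+1}\Big\}.\tag{3.2}$$
*If $c^*>n/m$, then (1.1) holds with $\mathfrak m=1$. If $c=n/m$ and (1.1) holds, then $\mu+1\le\mathfrak m\le n$.*

2. *If $K(\theta)\gtrsim|\theta|^{2m+2}$ near $0$, then*
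$$\lambda=\frac r2+\frac12\min\Big\{\frac nm,\ \frac{n+c}{m+1}\Big\},\qquad
\mathfrak m=\begin{cases}1&(c>n/m),\\ \mu+1&(c=n/m),\\ \mu&(c<n/m).\end{cases}$$

3. *Let $(n,m)\in\mathcal E$. Then (1.1) holds if and only if $c\ge n/m$. If also $(n,m)\ne(4,4)$, then (1.1) holds with $\mathfrak m=1$ if and only if $c>n/m$.*

4. *Let $(n,m)\notin\mathcal E$ and $r\ge0$. Then there are two models with these values of $(r,n,m)$, with $\Theta_*=\{0\}$ and with the same leading form, exactly one of which satisfies (1.1).*

**Remark 3.1.** In polar coordinates, $\operatorname{Vol}\{y\in\mathbb R^n:|P(y)|\le1\}=\frac1n\int_{S^{n-1}}|P|^{-n/m}$. Thus $c>n/m$ means that the set $\{|P|\le1\}$ has *finite volume*. As shown below, Assumption 1(2) of Kurumadani (2025) means that this set is *bounded*.

**Remark 3.2.** The hypothesis of part 2 places no restriction on $P$. Let $Q$ be the component orthogonal to $\mathcal V$ of the term of degree $m+1$ in $\tilde f$. Suppose that $P$ and $Q$ have no common zero on $S^{n-1}$. Then $\|\tilde f\|\gtrsim|y|^{m+1}$ in the directions near the zeros of $P$, and $\|\tilde f\|\gtrsim|y|^m$ in the other directions. By (3.1), the hypothesis holds.

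Among forms $Q$ with values in a given space of dimension at least $n$, those with no zero on $S^{n-1}$ are open and dense. In this sense, part 2 gives the generic answer for every leading form.

**Remark 3.3.** Both bounds are sharp. Step 4 of the proof shows that the upper bound is attained for every $P$, and that $\kappa_n$ cannot be increased for $n\ge4$. For $n\le3$, the model of that step with $g=P$ attains the lower bound.

### Derivation Method for $P$

It is not necessary to compute $\psi$. Suppose that the coordinates satisfy Assumption 1(1) of Kurumadani (2025), that is, $f(\cdot|0,y)=F_m(\cdot|y)+O(|y|^{m+1})$ with $F_m$ homogeneous of degree $m\ge2$. Then $\psi(y)=O(|y|^m)$, and

$$\tilde f(y)=(1-\Pi)f(\cdot|\psi(y),y)=(1-\Pi)F_m(\cdot|y)+O(|y|^{m+1}).$$

Hence $P$ is the residual of $F_m$ after regression on the scores, provided that this residual is not identically zero.

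Assumption 1(2) therefore says that $P(y)\ne0$ for all $y\ne0$. In that case $c=c^*=\infty$, and part 1 reduces to the Main Theorem of Kurumadani (2025).

## 4 Examples

**Example 4.1.** Consider a mixture, with constant positive proportions, of two products of $N\ge3$ Bernoulli distributions. Let $q$ be a single such product, with success probabilities in $(0,1)$.

Let $u$ be the deviation of the mean vector from its true value, and let $y$ be the difference between the parameter vectors of the two components. Then $r=n=N$ and $m=2$. If $s_1,\dots,s_N$ are the scores of $q$, then $P$ is a nonzero multiple of $\sum_{j<l}y_jy_ls_js_l$.

This form vanishes on the coordinate axes, so Assumption 1(2) fails. At these zeros, $P_\omega$ has an injective differential. Hence $c=c^*=N-1>N/2$, and part 1 gives $(\lambda,\mathfrak m)=(3N/4,1)$.

**Example 4.2.** Consider the network

$$Y=\sum_{i=1}^HA_i\sigma(\theta_iX)+\mathcal N,\qquad H\ge3,$$

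where the $A_i$ are nonzero constants, $\mathcal N$ is independent standard normal noise, and the true distribution is $Y=\mathcal N$. The activation $\sigma$ is analytic with $\sigma(0)=0\ne\sigma'(0)$, and $m\ge2$ is the next order with $\sigma^{(m)}(0)\ne0$. The input $X$ is bounded, and $X,X^m$ are linearly independent. Remark 3.2 of Kurumadani (2025) notes that Assumption 1(2) can fail for this model.

Put $p_j:=\sum_iA_i\theta_i^j$. Then $r=1$, $n=H-1$, and $P$ is a nonzero vector times the restriction of $p_m$ to the hyperplane $\{p_1=0\}$.

At a nonzero critical point $\theta$ of this restriction, all the $\theta_i^{m-1}$ are equal. Such a point exists exactly when $\sum_i\pm A_i=0$ for some choice of signs, where the signs must agree if $m$ is even. We then call $A$ *resonant*. At such a point, the quadratic form $\sum_iA_i\theta_i^{m-2}v_i^2$ is nondegenerate on $\mathbb R^H$, and $\{p_1=0\}$ is the orthogonal complement of $\theta$ for this form. Its radical on the hyperplane is therefore $\mathbb R\theta$.

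Thus every singular zero of $P$ on the sphere is a nondegenerate critical point in $H-2$ variables, with complex threshold $\min\{1,(H-2)/2\}$. The Main Theorem gives the following.

- If $4\le H\le m+1$, then $\lambda=(H-1+m)/(2m)$ for **all** nonzero $A_i$. If $4\le H\le m$, then also $\mathfrak m=1$.
- If $H\ge m+2$ and $p_m$ changes sign on the hyperplane, then $c=1$ and (1.1) is false. The sign change is automatic for odd $m$.
- If $H=3$, then (1.1) fails exactly when $A$ is resonant and $m\le3$.

For instance, let $\sigma=\tanh$ and $A_i=1$. For $H=3$ we obtain $(\lambda,\mathfrak m)=(5/6,1)$. For $H=4$, the form is a multiple of $(\theta_1+\theta_2)(\theta_1+\theta_3)(\theta_2+\theta_3)$, so $(c,\mu)=(1,2)$ and $(\lambda,\mathfrak m)=(1,3)$.

**Example 4.3.** In Example 4.2, let $m=2$ and $\sigma'''(0)\ne0$, and let $X,X^2,X^3$ be linearly independent. Take $A=(1,\dots,1,-B)$ with $0<B\le1/3$. On the hyperplane, the form

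$$p_2=\sum_{i\le n}\theta_i^2-\frac1B\Big(\sum_{i\le n}\theta_i\Big)^2$$

is nondegenerate and indefinite, so $(c,\mu)=(1,1)$. The form $Q$ of Remark 3.2 is a nonzero vector times $p_3$.

Suppose that $p_1=p_2=p_3=0$ at some $\theta\ne0$. Then $\theta_H\ne0$. The uniform distribution on $\theta_1,\dots,\theta_n$ has the same first three moments as the distribution with mass $b=B/n$ at $\theta_H$ and mass $1-b$ at $0$. The squared skewness of the former is at most $n$. That of the latter is $1/(b(1-b))-4>3n-4\ge n$, a contradiction.

Hence part 2 applies, and

$$\lambda=\frac{H+3}6,\qquad\mathfrak m=\begin{cases}2&(H=3),\\1&(H\ge4).\end{cases}$$

Formula (1.1) would give $(H+1)/4$.

## 5 Proof of the Main Theorem

The proof rests on the following comparison, which is established in Appendix A.

**Theorem 5.1.** *Let $G$ be a real analytic map near $0\in\mathbb R^p$.*

1. *$c_{\mathbb C}(G)\le c_{\mathbb R}(G)\le\max\{1,p/2\}\,c_{\mathbb C}(G)$.*
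2. *If $c_{\mathbb R}(G)>p-3/2$, then $c_{\mathbb C}(G)=c_{\mathbb R}(G)$.*
3. *If $p=3$ and $c_{\mathbb R}(G)>3/4$, then $c_{\mathbb C}(G)\ge\min\{1,c_{\mathbb R}(G)\}$.*

**Example 5.1.** For $p\ge2$, the function $(x_1^2+\dots+x_p^2)^a$ has $c_{\mathbb R}=p/(2a)$ and $c_{\mathbb C}=1/a$. Hence none of the constants $p/2$, $3/2$ and $3/4$ can be improved.

*Proof of the Main Theorem.* By (3.1),

$$W(\varepsilon):=\operatorname{Vol}\{y\text{ near }0:\|\tilde f(y)\|\le\varepsilon\}\asymp\varepsilon^{2\lambda-r}(\log(1/\varepsilon))^{\mathfrak m-1}.$$

Since $\|\tilde f\|^2$ is analytic in $n$ variables, (R1) gives $\mathfrak m\le n$. Theorem 5.1(1), with $p=n-1$, gives $\kappa_nc\le c^*\le c$.

### Step 1: The Upper Bound and Part 2

Taylor's formula gives $\|\tilde f\|\lesssim|P|+|y|^{m+1}$. Under the hypothesis of part 2, evaluating $K$ at $(\psi(y),y)$ gives $\|\tilde f\|\gtrsim|y|^{m+1}$. Then $|P|\le\|\tilde f\|+C|y|^{m+1}\lesssim\|\tilde f\|$, so $\|\tilde f\|\asymp|P|+|y|^{m+1}$.

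Therefore $W\gtrsim W_0$ in general, and $W\asymp W_0$ in part 2, where

$$W_0(\varepsilon):=\operatorname{Vol}\{|P|\le\varepsilon,\ |y|^{m+1}\le\varepsilon\}
=\int_0^{\varepsilon^{1/(m+1)}}t^{n-1}\operatorname{Vol}_{S^{n-1}}\{|P|\le\varepsilon t^{-m}\}\,dt.$$

If $c=\infty$, then $W_0\asymp\varepsilon^{n/m}$. Otherwise, splitting the integral at $t=\varepsilon^{1/m}$ gives

$$W_0(\varepsilon)\asymp\varepsilon^{n/m}+\varepsilon^c\int_{\varepsilon^{1/m}}^{\varepsilon^{1/(m+1)}}t^{n-1-mc}\Big(1+\log\frac{t^m}\varepsilon\Big)^{\mu-1}dt.$$

Consequently,

$$W_0(\varepsilon)\asymp\begin{cases}\varepsilon^{n/m}&(c>n/m),\\ \varepsilon^{n/m}(\log(1/\varepsilon))^{\mu}&(c=n/m),\\ \varepsilon^{(n+c)/(m+1)}(\log(1/\varepsilon))^{\mu-1}&(c<n/m).\end{cases}$$

This proves part 2, the upper bound in (3.2), and the inequality $\mathfrak m\ge\mu+1$ in part 1.

### Step 2: The Lower Bound

Let $g$ be the orthogonal projection of $\tilde f$ onto $\mathcal V$, so that $\|\tilde f\|\ge|g|$. For $\omega\in S^{n-1}$, substitute $y=t(\omega+x)$ with $t>0$ and $x\in\omega^\perp$. The Jacobian is $t^{n-1}$, and

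$$g(y)=t^mG(t,x),\qquad G(0,\cdot)=P_\omega,$$

with $G$ analytic. Since the sphere is compact, it suffices to bound the contribution to $W$ of a neighborhood of $(t,x)=0$ for each $\omega$.

Fix $0<s<c^*$. By Theorem 2.2(2), the function $|t|^{-2\beta}|G|^{-2s}$ is integrable near $0\in\mathbb C^n$ for every $\beta<1$. By (R2), $|t|^{-\beta}|G|^{-s}$ is integrable near $0\in\mathbb R^n$.

Apply Theorem 2.1 over $\mathbb R$ to $t$ and $G$. In a chart centered above the origin, write

$$|t|\asymp|v^b|,\qquad|G|\asymp|v^a|,\qquad|\operatorname{Jac}\pi|\asymp|v^h|.$$

Integrability gives $h_i+1>\beta b_i+sa_i$. Letting $\beta\to1$, we obtain

$$h_i+1-b_i\ge sa_i.\tag{5.1}$$

For the function $|t^mG|$ and the density $|t|^{n-1}|\operatorname{Jac}\pi|$, the finite ratios in (R1) are

$$\frac{nb_i+(h_i+1-b_i)}{mb_i+a_i}\ \ge\ \frac{nb_i+sa_i}{mb_i+a_i}\ \ge\ \min\Big\{\frac nm,\ s\Big\}.\tag{5.2}$$

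Letting $s\to c^*$ proves the lower bound in (3.2).

Now suppose that $c^*>n/m$, and take $n/m<s<c^*$. By (5.1), the left side of (5.2) can equal $n/m$ only if $a_i=0$ and $h_i+1=b_i$.

At most one index in each chart has this property. Indeed, all partial derivatives of $t\circ\pi$ lie in the ideal generated by the monomials $v^b/v_j$ with $b_j>0$. Expanding the Jacobian determinant along the row of $t$ shows that $v^h$ lies in this ideal. Hence $v^h$ is divisible by some $v^b/v_j$, and $h_i\ge b_i$ for all $i\ne j$.

Thus $W\lesssim\varepsilon^{n/m}$ by (R1). Together with Step 1, this gives $\mathfrak m=1$ and completes part 1.

### Step 3: The Criterion for $(n,m)\in\mathcal E$

If $c<n/m$, then $(n+c)/(m+1)<n/m$, so (1.1) fails by (3.2). Suppose that $c\ge n/m$, and apply Theorem 5.1 to each $P_\omega$.

- If $n\le3$, then $c^*=c$ by Theorem 5.1(1).
- If $(n,m)=(4,2)$, then $c\ge2>3/2$, so $c^*=c$ by Theorem 5.1(2).
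- If $(n,m)=(4,4)$ or $(4,5)$, then $c\ge4/5>3/4$, so $c^*\ge\min\{1,c\}$ by Theorem 5.1(3).

In each case $c^*\ge n/m$, and (3.2) gives (1.1).

When $(n,m)\ne(4,4)$, the same list shows that $c>n/m$ implies $c^*>n/m$, and hence $\mathfrak m=1$. If $c=n/m$, then $\mathfrak m\ge\mu+1\ge2$. This proves part 3.

### Step 4: Counterexamples for $(n,m)\notin\mathcal E$

Let $g(y)$ be a polynomial map that vanishes to order $m\ge2$ at $0$. Consider the normal model with mean $(u,g(y))$ and identity covariance, with true mean $0$. It satisfies our assumptions, with $K=(|u|^2+|g|^2)/2$. Its leading form is that of $g$, up to a fixed isometry.

For any form $P$ of degree $m$, the choice $g=(P,y_1^{m+1},\dots,y_n^{m+1})$ satisfies the hypothesis of part 2. This model satisfies (1.1) whenever $c\ge n/m$.

It therefore suffices to find a map $g$ that vanishes only at $0$, has $c\ge n/m$, and violates (1.1). Appending zero coordinates puts the two models on the same sample space. As in the example of Varchenko (1976), we use a perturbation that turns the isolated real zero of a sum of squares into a small sphere.

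Write $y=(x,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $L>3m$ be an integer, and put $\tau=\varepsilon^{1/L}$.

*The case $m\ge3$.* There is an integer $a$ with

$$\frac mn<a\le\frac{m(n-1)}{2n}.$$

For $n=4$, take $a=1$ if $m=3$ and $a=2$ if $m=6,7$; for $m\ge8$, the interval has length at least $1$. For $n\ge5$, the interval contains $(m/5,2m/5]$, which contains $1$ if $m=3,4$ and has length at least $1$ if $m\ge5$.

Let $y^{\otimes j}$ denote the tensor power, whose norm is $|y|^j$. Put

$$g(y):=\big((|x|^2-t^3)^a\,y^{\otimes(m-2a)},\ t^L\big).$$

This map vanishes only at $0$. On the sphere we have $|P|=|x|^{2a}$, so $c=(n-1)/(2a)\ge n/m$.

For small $\varepsilon$, we have $|g|\lesssim\varepsilon$ on the set

$$\tau/2\le t\le\tau,\qquad\big||x|^2-t^3\big|\le\varepsilon^{1/a}.$$

Its volume is $\asymp\varepsilon^{1/a}\tau^{1+3(n-3)/2}$. Hence $2\lambda-r\le1/a+(3n-7)/(2L)$, which is less than $n/m$ for large $L$. Since $1/a=\kappa_nc$, this also shows that $\kappa_n$ is optimal.

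*The case $m=2$, $n\ge5$.* Write $x=(x_1,x')$ and put

$$g(y):=(tx_1,\ |x|^2-t^3,\ t^L).$$

Again $g$ vanishes only at $0$. On the sphere, $P=(tx_1,|x|^2,0)$ vanishes only where $x=0$, and near these points $|P|\asymp|x_1|+|x'|^2$. Thus $c=1+(n-2)/2=n/2$.

We have $|g|\lesssim\varepsilon$ on the set

$$\tau/2\le t\le\tau,\qquad|x_1|\le\varepsilon,\qquad\big||x'|^2-t^3\big|\le\varepsilon .$$

Its volume is $\asymp\varepsilon^2\tau^{1+3(n-4)/2}$. Hence $2\lambda-r\le2+(3n-10)/(2L)<n/2$ for large $L$. This proves part 4. $\square$

## 6 Conclusion

We replaced the linear independence assumption for semiregular models by an integrability exponent of the leading form. This gave sharp bounds in every corank $d-r$, and the exact pair $(\lambda,\mathfrak m)$ for an arbitrary leading form followed by a generic term. The leading form decides whether (1.1) holds exactly for the pairs $(n,m)$ in $\mathcal E$.

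Two questions are not settled here. One is whether $c>1$ forces $\mathfrak m=1$ when $(n,m)=(4,4)$. The other is which individual forms with $c^*<n/m\le c$ force (1.1) when $(n,m)\notin\mathcal E$.

## Appendix A Proof of Theorem 5.1

We first give a lemma that converts divergence of a complex integral into divergence of a real one.

Let $\Delta\not\equiv0$ be real analytic near $0\in\mathbb R^2$, with $\Delta(0)=0$. Let $U$ be a small ball around $0\in\mathbb C^2$. Construct $\pi:Y\to U$ by blowing up the origin and then finitely many conjugation-invariant finite sets of points above it, so that $D:=\{\Delta\circ\pi=0\}$ has simple normal crossings. Complex conjugation lifts to $Y$, and we call its fixed points *real*.

**Lemma A.1.** *Let $w>0$ be a measurable, conjugation-invariant function on $U\setminus\{\Delta=0\}$. Suppose that*

$$(w\circ\pi)\,|\operatorname{Jac}\pi|\asymp|v_1|^{-b_1}|v_2|^{-b_2}$$

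*in local coordinates adapted to $D$, where the exponents are real numbers attached to the components of $D$. Let $T$ be the union of the components whose exponent is at least $1$. If $T\cap\pi^{-1}(0)$ is nonempty and connected, then $w$ is not integrable near $0\in\mathbb R^2$.*

*Proof.* The components of $D$ are the exceptional curves and the strict transforms of the branches of $\{\Delta=0\}$. Their dual graph is a tree. The components of $T$ form a conjugation-invariant subtree. An involution of a finite tree preserves a vertex or an edge, and in each case $T$ contains a real point above the origin:

- An invariant edge is a real intersection point.
- An invariant branch meets $\pi^{-1}(0)$ in a single point, which is real.
- An invariant exceptional curve arises from blowing up a real point, so it contains a real projective line.

Suppose that a component of $T$ through this real point is invariant. Then the adapted coordinates can be chosen real, and the density contains a factor $|v_1|^{-b_1}$ with $b_1\ge1$. Otherwise, two conjugate components with the same exponent $b_1\ge1$ cross at the point. On the real surface we may then take $v_2=\bar v_1$, with real coordinates $\operatorname{Re}v_1$ and $\operatorname{Im}v_1$, and the density is $\asymp|v_1|^{-2b_1}$. In both cases the real integral diverges. $\square$

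*Proof of Theorem 5.1.* We may assume that $G(0)=0$ and $G\not\equiv0$. The inequality $c_{\mathbb C}\le c_{\mathbb R}$ is (R2). To pass from maps to functions, we use the identity

$$\mathbb E_\xi|\xi\cdot G(x)|^{-s}=C_s|G(x)|^{-s}\qquad(0<s<1,\ x\text{ real}),\tag{A1}$$

where $\xi$ is a standard normal vector and $C_s<\infty$.

**Part 1 for $p\le2$.** This case is implicit in the theory of adapted coordinates (Varchenko, 1976; see also Collins, 2017). We include a proof.

The case $p=1$ is immediate. For a function $F$ of two variables, apply Lemma A.1 with $\Delta=F$ and $w=|F|^{-s}$, where $s=c_{\mathbb C}(F)$. The set $T\cap\pi^{-1}(0)$ is nonempty because the complex integral diverges at $s$, and it is connected by Theorem 2.3. Hence $c_{\mathbb R}(F)=c_{\mathbb C}(F)$.

For a map $G$, we have $c_{\mathbb R}(G)\le2$ by (2.1). Put $F=(\xi_1\cdot G)(\xi_2\cdot G)$ with independent $\xi_1,\xi_2$. By (A1) and Fubini's theorem, $c_{\mathbb R}(F)\ge c_{\mathbb R}(G)/2$ almost surely. Since $|F|\lesssim|G|^2$ on $\mathbb C^2$,

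$$c_{\mathbb R}(G)\le2c_{\mathbb R}(F)=2c_{\mathbb C}(F)\le c_{\mathbb C}(G).$$

**Part 1 for $p\ge3$.** Let $0<s<c_{\mathbb R}(G)$, and let $B$ be a small real ball around $0$. By polar coordinates, $\int_B|G|^{-s}$ is a constant multiple of the average of

$$I(\Lambda):=\int_{\Lambda\cap B}|G|^{-s}|x|^{p-2}\,dx$$

over the real two-dimensional subspaces $\Lambda$. Choose $\Lambda$ with $I(\Lambda)<\infty$. For $0<s'<2s/p$, Hölder's inequality gives

$$\int_{\Lambda\cap B}|G|^{-s'}\le I(\Lambda)^{s'/s}\Big(\int_{\Lambda\cap B}|x|^{-(p-2)s'/(s-s')}\Big)^{1-s'/s}<\infty,$$

because $(p-2)s'/(s-s')<2$. By Theorem 2.2(1) and the case $p=2$,

$$c_{\mathbb C}(G)\ge c_{\mathbb C}(G|_\Lambda)=c_{\mathbb R}(G|_\Lambda)\ge2s/p.$$

Now let $s\to c_{\mathbb R}(G)$.

**Part 2.** Let $j$ be the rank of $dG(0)$. After a real linear change in the target, $j$ components of $G$ can be taken as coordinates $x'$, and the other components have zero differential at $0$. Then

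$$|G|\asymp|x'|+|\tilde G(x'')|$$

over both $\mathbb R$ and $\mathbb C$, where $\tilde G$ is a real analytic map in $p-j$ variables that vanishes to order at least $2$. By Fubini's theorem, each threshold of $G$ is $j$ plus the corresponding threshold of $\tilde G$.

By (2.1), $c_{\mathbb R}(G)\le p-(p-j)/2$. The hypothesis therefore forces $p-j\le2$, and part 1 applies to $\tilde G$.

**Part 3.** By (A1), we can choose $F=\xi\cdot G$ with $c_{\mathbb R}(F)\ge\min\{1,c_{\mathbb R}(G)\}>3/4$. Put $s:=c_{\mathbb C}(F)$, so that $s\le c_{\mathbb C}(G)$. It suffices to show that $s<1$ implies $c_{\mathbb R}(F)\le s$.

Assume that $s<1$. Part 1 gives $s\ge\frac23c_{\mathbb R}(F)>\frac12$. The order $e$ of $F$ is at most $3$ by (2.1), and $e\ne1$ because $s<1$. By the Weierstrass preparation theorem and a real change of coordinates, we may assume that

$$F=z^2+b(x)\qquad\text{or}\qquad F=z^3+a(x)z+b(x).$$

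Here $x$ ranges over a small ball $U\subset\mathbb C^2$, and $a,b$ are real analytic and vanish at $0$. All roots lie in $|z|<1/4$. The discriminant $\Delta(x)$ is not identically zero, since otherwise every fiber would have a multiple root and $s\le1/2$.

*Integration in $z$.* We estimate the fiber integrals through the distances between roots, as in Phong et al. (1999). Let $\delta(x)$ and $\rho(x)$ be the smallest and largest of these distances, and put

$$w:=\delta^{1-2s}\rho^{-(e-2)s}.$$

For $\Delta(x)\ne0$, we claim that

$$\int_{|z|<1}|F(x,z)|^{-2s}\,d^2z\asymp w(x)^2\qquad(x\text{ complex}),\tag{A2}$$

$$\int_{-1}^1|F(x,z)|^{-s}\,dz\gtrsim w(x)\qquad(x\text{ real}).\tag{A3}$$

Let $z_1,z_2$ be a closest pair of roots. Since $1/2<s<1$, scaling gives

$$\int_{\mathbb C}|(z-z_1)(z-z_2)|^{-2s}\,d^2z=C\delta^{2-4s}.$$

This is the upper bound in (A2) for $e=2$. For $e=3$, the third root $z_3$ is at distance at least $\rho/2$ from both $z_1$ and $z_2$. The region $|z-z_3|\ge\rho/4$ contributes $\lesssim\rho^{-2s}\delta^{2-4s}=w^2$. Its complement contributes $\lesssim\rho^{2-6s}\le w^2$.

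Within distance $2\delta$ of $z_1$, we have $|F|\lesssim\delta^2\rho^{e-2}$. This gives the lower bound in (A2). It also gives (A3), provided that some real point lies within distance $\delta$ of $z_1$. Such a point exists for real $x$: among any two roots of a real polynomial of degree at most $3$, either one is real or the two are conjugate.

*Resolution of the base.* For $e=2$, we have $w\asymp|\Delta|^{1/2-s}$. For $e=3$, the roots sum to zero, so $\rho^6\asymp|a|^3+|b|^2$. Also $|\Delta|\asymp\rho^4\delta^2$. Hence

$$w\asymp|\Delta|^{1/2-s}\,(|a|^3+|b|^2)^{(3s-2)/6}.$$

Choose $\pi:Y\to U$ as described before Lemma A.1. If $e=3$, continue until the ideal $(a^3,b^2)$ becomes locally principal. Blowing up all offending points at each stage preserves invariance under conjugation. Since $\Delta\in(a^3,b^2)$, a local generator of this ideal divides $\Delta\circ\pi$. Thus $w$ has the monomial form required in Lemma A.1. The set $T$ of that lemma is the locus where $(w\circ\pi)^2|\operatorname{Jac}\pi|^2$ is not locally integrable.

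*Connectedness of $T$.* Let $\mathbb D$ be the unit disc. Choose a resolution $\phi$ of $F$ that factors as

$$Z\longrightarrow Y\times\mathbb D\xrightarrow{\ \pi\times\mathrm{id}\ }U\times\mathbb D,$$

and let $N\subset Z$ be the set in Theorem 2.3. The first map is a proper modification. Hence the image $N'$ of $N$ in $Y\times\mathbb D$ is the locus where $|F(\pi(\cdot),z)|^{-2s}|\operatorname{Jac}\pi|^2$ is not locally integrable.

The set $N'$ is contained in the zero set of $F(\pi(\cdot),z)$, and therefore in $\{|z|\le1/4\}$. By (A2), Fubini's theorem and compactness in $z$, the projection of $N'$ to $Y$ is exactly $T$.

Since $F(0,z)=z^e$, every point of $N'$ above $\pi^{-1}(0)$ has $z=0$. It follows that $T\cap\pi^{-1}(0)$ is the image of $N\cap\phi^{-1}(0)$. The latter set is nonempty because $s=c_{\mathbb C}(F)$, and it is connected by Theorem 2.3.

Lemma A.1 now shows that $w$ is not integrable near $0\in\mathbb R^2$. The intervals used to prove (A3) shrink to $z=0$ as $x\to0$. Hence $|F|^{-s}$ is not integrable on any neighborhood of $0\in\mathbb R^3$, and $c_{\mathbb R}(F)\le s$. $\square$
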